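\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Law}{Law}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Doob's $h$-Transform for\\ Infinite-Dimensional Diffusion Models}
\author{Claude}
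\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models on function spaces serve as priors in Bayesian inverse problems. A theorem of Baker, Denker and Frellsen states that such a model is conditioned on an observation by adding a guidance term $C\nabla\log h$ to its reverse drift. Their proof treats two classes of priors separately, and relies on a general infinite-dimensional Doob transform and on strong well-posedness of the reverse equation. We give a single short proof, valid for every prior and every measurable potential, which also yields their decomposition of the conditional score. It consists of one Gaussian covariance computation and one martingale limit of Bayes' formula. We obtain the guidance term as the Fr\'echet gradient of $a\mapsto\log h(x+Ca)$, which is the original expression whenever $h$ is Fr\'echet differentiable. Examples show that $h$ can fail to be differentiable in both of the original classes, so the original statement needs an adjustment of this kind.
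\end{abstract}

\section{Introduction}

In many inverse problems the unknown is a function, such as a coefficient or an initial state of a partial differential equation. The Bayesian solution is then a posterior measure on a function space \citep{stuart}. Score-based diffusion models (SDMs) make it possible to learn the prior from data, and one would like to reuse a trained model for each new observation.

In finite dimensions this is done by adding a guidance term to the score \citep{chung,deft}. For SDMs on a Hilbert space, \citet{pidstrigach} construct the reverse stochastic differential equation (SDE), \citet{baldassari} reverse the noising process started from the posterior, and \citet{yao} approximate the guidance for priors carried by the Cameron--Martin space. The work closest to ours is that of \citet{sgt}. Their main result, Theorem~3.1, identifies the conditioned reverse process as a Doob $h$-transform. Their Theorem~3.2 identifies the guidance term as a difference of two scores. A recent survey quotes the result under the same hypotheses \citep{duong}, and we know of no other proof. The related transform of \citet{pp} takes differentiability of $h$ as an assumption, which is verified for a different class of reference processes.

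The difficulty is that the laws of the noised state, given different clean states, may be mutually singular. There is then no density to differentiate. \citet{sgt} therefore restrict the prior in one of two ways, and prove one differentiability lemma and one decomposition lemma for each. They pass to the conditioned SDE through the Doob transform of \citet{baker24}, which rests on the infinite-dimensional It\^o and Girsanov theorems. That step also calls on two well-posedness theorems of \citet{pidstrigach}.

Two observations let us do without these results. First, conditioning changes only the initial law of the forward process, so one time-reversal formula covers the conditioned and the unconditioned process. Second, the drift involves the gradient of $h$ only through $C\nabla\log h$, so it suffices to move the noised state by vectors of the form $Ca$. Such a shift multiplies the conditional law of the clean state by the exponential of a continuous linear functional, whatever the prior is.

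Both observations have precedents. The first is the viewpoint of \citet{baldassari}. Time reversal in infinite dimensions goes back to \citet{fw} and \citet{mns}. Our proof of the case we need is a Gaussian instance of the filtration method of \citet{pardoux}, close to the innovations argument in stochastic localisation \citep{montanari}. Exponential tilting is the mechanism behind Tweedie's formula \citep{efron}. Differentiation along a subspace is due to \citet{gross}, and is used for SDMs by \citet{yao} and \citet{mirafzali}.

\paragraph{Contributions}
We prove both theorems of \citet{sgt} from two short lemmas, with no distinction of cases and no condition on the prior or on the smoothness of the likelihood. The proof uses only textbook probability; even the unconditional reverse SDE is derived along the way. We also make the original statement precise. The initial law must be the conditional one, and the gradient must in general be taken along a subspace. Whenever the ordinary Fr\'echet gradient exists, our theorems hold with it.

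\section{Background and Setup}

\subsection{Bayesian Inverse Problems}

Let $\Hs$ and $\mathcal Y$ be separable Hilbert spaces. We observe $Y=G(X_0)+\eta$, where $G:\Hs\to\mathcal Y$ is measurable, $X_0$ has the prior law $\pi$, and $\eta$ is independent noise with law $\rho$. As in \citet{sgt}, for $\pi$-almost every $f$ the law of $G(f)+\eta$ has a density $e^{-\Phi(f,\cdot)}$ with respect to $\rho$, where the potential $\Phi:\Hs\times\mathcal Y\to\R$ is measurable. Put
\[
\xi(y)=\int e^{-\Phi(f,y)}\,\pi(\dd f),\qquad
\ell(f)=\frac{e^{-\Phi(f,y)}}{\xi(y)},\qquad
\pi^y(\dd f)=\ell(f)\,\pi(\dd f).
\]
The function $\xi$ is the density of $Y$, so $0<\xi(Y)<\infty$ almost surely. Throughout, $y$ is any point with $\xi(y)<\infty$.

\subsection{Diffusion Models on a Hilbert Space}

Let $C$ be a trace-class covariance operator, with orthonormal eigenbasis $(e_i)$ and eigenvalues $c_i>0$. (Remark~\ref{rem:kernel} covers zero eigenvalues.) We write $x_i=\langle x,e_i\rangle$, and $P_n$ for the projection onto the span of $e_1,\dots,e_n$. A $C$-Wiener process is a process $B=\sqrt C\,W$ with $W$ cylindrical; equivalently, the $c_i^{-1/2}\langle B,e_i\rangle$ are independent standard Brownian motions.

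Take such a $B$, independent of $(X_0,\eta)$, and set $\alpha_t=(1-e^{-t})^{-1}$ and $\beta_t=e^{-t/2}\alpha_t$. The forward SDE and its solution are
\begin{equation}\label{eq:forward}
\dd X_t=-\tfrac12X_t\,\dd t+\dd B_t,\qquad
X_t=e^{-t/2}X_0+N_t,\qquad
N_t=\int_0^te^{-(t-q)/2}\,\dd B_q .
\end{equation}
Thus $N_t\sim\Nc(0,C/\alpha_t)$. Let $\pi_t$ be the law of $X_t$, and let $Z_t=X_{T-t}$ be the time reversal on $[0,T]$.

If $\mathbb W$ denotes the law of $B$, the joint law of $(X_0,B,Y)$ factorises as
\begin{equation}\label{eq:bayes}
\pi(\dd f)\,\mathbb W(\dd b)\,e^{-\Phi(f,y)}\rho(\dd y)
=\big[\pi^y(\dd f)\,\mathbb W(\dd b)\big]\,\xi(y)\rho(\dd y).
\end{equation}
So $(X_0,B)$ has law $\Pb=\pi\otimes\mathbb W$, and its regular conditional law given $Y=y$ is $\Pb^y=\pi^y\otimes\mathbb W$. We use the same symbols for the induced path measures of $Z$, and write $\E$ and $\E^y$ for the expectations. The score and the conditional score are
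\begin{equation}\label{eq:scores}
s(t,x)=-\alpha_t\,\E[N_t\mid X_t=x],\qquad
s^y(t,x)=-\alpha_t\,\E^y[N_t\mid X_t=x].
\end{equation}
Since $N_t=X_t-e^{-t/2}X_0$, these are the definitions of \citet{pidstrigach} and \citet{baldassari}, written so that no moment of $\pi$ is needed. Conditional means are always integrals against regular conditional laws, chosen jointly measurable in $(t,x)$.

\subsection{Conditioning on Finitely Many Coordinates}\label{sec:finite}

Fix $t>0$. Let $\kappa_x$ be the law of $X_0$ given $X_t=x$, and let $\kappa^n_x$ be its law given only $P_nX_t=P_nx$. Bayes' formula in $\R^n$ gives an expression for the latter at every $x$:
\begin{equation}\label{eq:kn}
\kappa_x^n(\dd f)\propto
\exp\Big(-\frac{\alpha_t}{2}\sum_{i\le n}\frac{(x_i-e^{-t/2}f_i)^2}{c_i}\Big)\,\pi(\dd f).
\end{equation}
Replace $x_i$ by $x_i+c_ia_i$ and expand the square. The factor $c_i$ cancels from the cross term, and the term quadratic in $a$ does not involve $f$. Hence, for all $x,a\in\Hs$,
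\begin{equation}\label{eq:tilt}
\kappa^n_{x+Ca}(\dd f)\propto e^{\langle a,\,P_nS(x,f)\rangle}\,\kappa^n_x(\dd f),
\qquad S(x,f)\coloneqq-\alpha_t\big(x-e^{-t/2}f\big).
\end{equation}
The unbounded operator $C^{-1}$ does not appear in this exponent. That is what will allow us to let $n\to\infty$ for an arbitrary prior.

\section{Conditioning via Time Reversal and Tilting}

\citet{sgt} work under either of the following hypotheses. We record them for comparison; the theorems of this section use neither.

\begin{setting}\label{set:cm}
The prior is carried by a ball of radius $R$ in the Cameron--Martin space $U=C^{1/2}\Hs$.
\end{setting}

\begin{setting}\label{set:gauss}
The prior is proportional to $e^{-\Psi}\Nc(0,C_\pi)$, where $E_0\le\Psi(f)\le E_1+E_2\|f\|^2$ and $\nabla\Psi$ is Lipschitz. The potential $\Phi(\cdot,y)$ is continuously differentiable.
\end{setting}

The function that defines the transform is
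\[
\boxed{\,h^y(t,x)\coloneqq\xi(y)^{-1}\,\E\big[e^{-\Phi(X_0,y)}\mid X_t=x\big]\,}
\]
with $h^y(0,\cdot)=\ell$. For $t>0$ it is determined only up to $\pi_t$-null sets, so a statement about its derivative concerns a version. For a function $F:\Hs\to\R$ we set
\begin{equation}\label{eq:grad}
C\nabla F(x)\coloneqq\nabla_a\,F(x+Ca)\big|_{a=0},
\end{equation}
where the right side is the Riesz representative of the Fr\'echet derivative in $a\in\Hs$. If $F$ is Fr\'echet differentiable at $x$, the chain rule shows that this is $C$ applied to $\nabla F(x)$.

\begin{theorem}\label{thm:doob}
Let $\pi$ be any prior and $\Phi$ any measurable potential. Then
\[
\dd\Pb^y=h^y(0,Z_T)\,\dd\Pb .
\]
There is a version of $h^y$ such that, under $\Pb^y$, the process $Z$ satisfies on $[0,T]$
\begin{equation}\label{eq:guided}
\dd Z_t=\Big[\tfrac12Z_t+s(T-t,Z_t)+C\nabla\log h^y(T-t,Z_t)\Big]\dd t+\sqrt C\,\dd W_t ,
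\end{equation}
where $W$ is a cylindrical Wiener process for the filtration of $Z$. Its initial law is $\Law(X_T\mid Y=y)=h^y(T,x)\,\pi_T(\dd x)$, and its terminal law is $\pi^y$.

If a jointly measurable version of $h^y$ is Fr\'echet differentiable in $x$, then \eqref{eq:guided} holds with the ordinary gradient of that version.
\end{theorem}

\begin{proof}
By \eqref{eq:bayes}, $X$ is again the forward process under $\Pb^y$, now started from $\pi^y$. A covariance computation shows that its reversal has drift $\frac12z+s^y$, and the next theorem splits $s^y$. Appendix~\ref{app:doob} has the full argument.
\end{proof}

\begin{theorem}\label{thm:decomp}
Let $\pi$ be any prior and $\Phi$ any measurable potential.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item There is a positive, jointly measurable version of $h^y$ such that, for every $t\in(0,T]$ and $\pi_t$-almost every $x$, the vector $C\nabla\log h^y(t,x)$ exists and
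\begin{equation}\label{eq:decomp}
\begin{aligned}
C\nabla\log h^y(t,x)&=s^y(t,x)-s(t,x)\\
&=\beta_t\big(\E[X_0\mid X_t=x,Y=y]-\E[X_0\mid X_t=x]\big).
\end{aligned}
\end{equation}
\item Let $\tilde h$ be any version of $h^y(t,\cdot)$. At $\pi_t$-almost every $x$, each partial derivative of $\tilde h$ that exists satisfies
\[
c_i\,\partial_i\log\tilde h(x)=\langle s^y(t,x)-s(t,x),e_i\rangle .
\]
In particular, \eqref{eq:decomp} holds with the ordinary gradient at almost every point where $\tilde h$ is Fr\'echet differentiable.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:decomp}, lets $n\to\infty$ in \eqref{eq:tilt} and differentiates at $a=0$.

\begin{remark}[Relation to the original statement]
Besides dropping the hypotheses, Theorem~\ref{thm:doob} differs from the printed Theorem~3.1 of \citet{sgt} in three places.
\begin{enumerate}[leftmargin=*]
\item The density is printed as $h^y(T,Z_T)$, where the first argument counts reverse time. In the forward time used to define $h^y$, this is $h^y(0,Z_T)$.
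\item The initial law is printed as $\Law(X_T)$, and has to be read under $\Pb^y$. Indeed, the characteristic function of $X_T$ is that of $e^{-T/2}X_0$ times a Gaussian factor with no zeros. So the conditioned process starts from $\pi_T$ only if $\pi^y=\pi$. The need to change the initial law is known \citep{baldassari,adjoint,pp}.
\item The gradient is printed as a Fr\'echet gradient on $\Hs$. Our theorem gives that form whenever the gradient exists. The next section shows that neither setting guarantees its existence.
\end{enumerate}
\end{remark}

\section{Regularity of the Guidance Term}\label{sec:reg}

Nothing in this section is needed for the two theorems. Its purpose is to show that \eqref{eq:grad} is needed, and to record when stronger derivatives are available. An ordinary gradient would place $s^y-s$ in the range of $C$, and this can fail.

\begin{proposition}\label{prop:fail}
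Each of Settings~\ref{set:cm} and~\ref{set:gauss} contains an example with the following property. For all $y$ in a set of positive probability and all $t\in(0,T]$,
\[
s^y(t,x)-s(t,x)\notin C\Hs\qquad\text{for $\pi_t$-almost every }x .
\]
Hence every version of $h^y(t,\cdot)$ fails to be Fr\'echet differentiable at $\pi_t$-almost every point. In Setting~\ref{set:gauss} one can take $\pi=\Nc(0,C)$ and $\Phi(\cdot,y)$ smooth and bounded.
\end{proposition}

\begin{proposition}\label{prop:more}
Let $t\in(0,T]$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In Setting~\ref{set:cm}, $\log h^y(t,\cdot)$ is Fr\'echet differentiable along all of $U$ at $\pi_t$-almost every point, for the version of Theorem~\ref{thm:decomp}. Its gradient in the inner product of $U$ is $s^y-s$.
\item In Setting~\ref{set:gauss}, suppose also that $C_\pi$ commutes with $C$, that $\Phi(\cdot,y)$ is bounded below, and that $\|\nabla\Phi(f,y)\|\le Me^{M\|f\|}$ for some $M$. Then $h^y(t,\cdot)$ has a version that is Fr\'echet differentiable on $\Hs$.
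\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:reg}.

\section{Conclusion}

We have derived the conditioned reverse SDE and the score decomposition for an arbitrary prior on a Hilbert space. The SDE comes from reversing the forward process started at the posterior. The guidance term comes from the exponential tilt produced by shifting the noised state along the range of $C$. Like the original theorem, ours says that the conditioned process solves \eqref{eq:guided} with the exact score. Uniqueness of solutions and stability under a learned score are separate questions, which we have not addressed.

\begin{thebibliography}{99}\small

\bibitem[Baker et~al.(2024)]{baker24}
E.~L. Baker, G.~Yang, M.~L. Severinsen, C.~A. Hipsley and S.~Sommer.
Conditioning non-linear and infinite-dimensional diffusion processes. \emph{NeurIPS}, 2024.

\bibitem[Baker et~al.(2026)]{sgt}
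E.~L. Baker, A.~Denker and J.~Frellsen.
Supervised guidance training for infinite-dimensional diffusion models. arXiv:2601.20756, 2026.

\bibitem[Baldassari et~al.(2023)]{baldassari}
L.~Baldassari, A.~Siahkoohi, J.~Garnier, K.~S{\o}lna and M.~V. de~Hoop.
Conditional score-based diffusion models for Bayesian inference in infinite dimensions. \emph{NeurIPS}, 2023.

\bibitem[Chung et~al.(2023)]{chung}
H.~Chung, J.~Kim, M.~T. McCann, M.~L. Klasky and J.~C. Ye.
Diffusion posterior sampling for general noisy inverse problems. \emph{ICLR}, 2023.

\bibitem[Da~Prato and Zabczyk(2014)]{dpz}
G.~Da~Prato and J.~Zabczyk.
\emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.

\bibitem[Denker et~al.(2024)]{deft}
A.~Denker et~al.
DEFT: Efficient fine-tuning of diffusion models by learning the generalised $h$-transform. arXiv:2406.01781, 2024.

\bibitem[Domingo-Enrich et~al.(2024)]{adjoint}
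C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer and R.~T.~Q. Chen.
Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. arXiv:2409.08861, 2024.

\bibitem[Duong(2026)]{duong}
D.-L. Duong.
Accelerating posterior sampling in Bayesian inverse problems with diffusion models: An online--offline perspective. arXiv:2611.01300, 2026.

\bibitem[Efron(2011)]{efron}
B.~Efron.
Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106:1602--1614, 2011.

\bibitem[F\"ollmer and Wakolbinger(1986)]{fw}
H.~F\"ollmer and A.~Wakolbinger.
Time reversal of infinite-dimensional diffusions. \emph{Stochastic Process. Appl.}, 22:59--77, 1986.

\bibitem[Gross(1967)]{gross}
L.~Gross.
Potential theory on Hilbert space. \emph{J. Funct. Anal.}, 1:123--181, 1967.

\bibitem[Kallenberg(2002)]{kallenberg}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. Springer, second edition, 2002.

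\bibitem[Millet et~al.(1989)]{mns}
A.~Millet, D.~Nualart and M.~Sanz.
Time reversal for infinite-dimensional diffusions. \emph{Probab. Theory Related Fields}, 82:315--347, 1989.

\bibitem[Mirafzali et~al.(2025)]{mirafzali}
E.~Mirafzali, F.~Proske, D.~Venturi and R.~Marinescu.
Score-based diffusion models in infinite dimensions: A Malliavin calculus perspective. arXiv:2508.20316, 2025.

\bibitem[Montanari(2023)]{montanari}
A.~Montanari.
Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.

\bibitem[Pardoux(1986)]{pardoux}
\'E.~Pardoux.
Grossissement d'une filtration et retournement du temps d'une diffusion. \emph{S\'eminaire de Probabilit\'es}, 20:48--55, 1986.

\bibitem[Pidstrigach et~al.(2024)]{pidstrigach}
J.~Pidstrigach, Y.~Marzouk, S.~Reich and S.~Wang.
Infinite-dimensional diffusion models. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Pieper-Sethmacher and Paulin(2026)]{pp}
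T.~Pieper-Sethmacher and D.~Paulin.
Infinite-dimensional generative diffusions via Doob's $h$-transform. arXiv:2602.06621, 2026.

\bibitem[Stuart(2010)]{stuart}
A.~M. Stuart.
Inverse problems: A Bayesian perspective. \emph{Acta Numerica}, 19:451--559, 2010.

\bibitem[Yao et~al.(2025)]{yao}
J.~Yao, A.~Mammadov, J.~Berner, G.~Kerrigan, J.~C. Ye, K.~Azizzadenesheli and A.~Anandkumar.
Guided diffusion sampling on function spaces with applications to PDEs. arXiv:2505.17004, 2025.

\end{thebibliography}

\appendix

\section{Proofs}

We use three textbook theorems \citep{kallenberg,dpz}.
\begin{itemize}[leftmargin=*]
\item \emph{Martingale convergence.} If $V$ is integrable and $\mathcal F_n\uparrow\mathcal F$, then $\E[V\mid\mathcal F_n]\to\E[V\mid\mathcal F]$ almost surely.
\item \emph{L\'evy's characterisation.} A continuous martingale $M$ in $\R^n$ with $M_0=0$ and $[M^i,M^j]_u=\delta_{ij}u$ is a standard Brownian motion for the same filtration.
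\item \emph{Fernique's theorem}, in a weak form. A Gaussian vector $N$ in $\Hs$ satisfies $\E\,e^{k\|N\|}<\infty$ for every $k$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:doob}}\label{app:doob}

We first derive the reverse SDE of \citet{pidstrigach} for an arbitrary initial law.

\begin{lemma}\label{lem:reverse}
For any law of $X_0$, the process
\[
\bar B_u\coloneqq Z_u-Z_0-\int_0^u\Big[\tfrac12Z_v+s(T-v,Z_v)\Big]\dd v,\qquad 0\le u\le T,
\]
is a $C$-Wiener process for the filtration of $Z$.
\end{lemma}

\begin{proof}
We have $\E\|s(q,X_q)\|\le\alpha_q\E\|N_q\|\le(\alpha_q\tr C)^{1/2}$, which is integrable on $(0,T]$. So $\bar B$ is well defined, continuous and adapted. By \eqref{eq:forward},
\begin{equation}\label{eq:barB}
\bar B_{T-t}=B_t-B_T-\int_t^Ts(q,X_q)\,\dd q ,
\end{equation}
so $\bar B$ is also integrable. The filtration of $Z$ at time $T-t$ is $\Gc_t=\sigma(X_q:t\le q\le T)$. It is generated by $X_t$ and the increments of $B$ after time $t$.

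Fix $0\le r<t\le T$ and put $\Delta=B_t-B_r-\int_r^t\alpha_qN_q\,\dd q$. The pair $(\Delta,N_t)$ is centred and jointly Gaussian. Since $\Cov(N_q,N_t)=e^{-(t-q)/2}C/\alpha_q$ for $q\le t$,
\[
\Cov(\Delta,N_t)=\int_r^te^{-(t-q)/2}C\,\dd q-\int_r^t\alpha_q\Cov(N_q,N_t)\,\dd q=0 .
\]
Thus $\Delta$ is independent of $N_t$. The pair is in turn independent of $X_0$ and the increments of $B$ after time $t$. Therefore $\Delta$ is independent of $\Gc_t$, and $\E[\Delta\mid\Gc_t]=0$.

The increments of $B$ after time $q$ are independent of $(X_q,N_q)$, so $s(q,X_q)=-\alpha_q\E[N_q\mid\Gc_q]$. As $\Gc_t\subset\Gc_q$ for $q\le t$, the tower property and \eqref{eq:barB} give
\[
\E\big[\bar B_{T-r}-\bar B_{T-t}\mid\Gc_t\big]=-\E[\Delta\mid\Gc_t]=0 .
\]
So $\bar B$ is a martingale. Its covariations are limits of sums of products of increments. These limits are unaffected by the direction of time and by the finite-variation term in \eqref{eq:barB}. Hence $[\langle\bar B,e_i\rangle,\langle\bar B,e_j\rangle]_u=c_i\delta_{ij}u$, as for $B$. L\'evy's characterisation, applied to $(c_i^{-1/2}\langle\bar B,e_i\rangle)_{i\le n}$ for each $n$, finishes the proof.
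\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doob}]
By \eqref{eq:bayes}, $\dd\Pb^y/\dd\Pb=\ell(X_0)=h^y(0,Z_T)$. Thus $Z_T\sim\pi^y$ under $\Pb^y$. Conditioning the density on $X_T$ shows that $Z_0$ has law $h^y(T,x)\,\pi_T(\dd x)$.

Apply Lemma~\ref{lem:reverse} under $\Pb^y=\pi^y\otimes\mathbb W$, where the score is $s^y$. This gives
\[
\dd Z_t=\big[\tfrac12Z_t+s^y(T-t,Z_t)\big]\dd t+\sqrt C\,\dd W_t .
\]
By Theorem~\ref{thm:decomp}(a), proved independently below, $s^y=s+C\nabla\log h^y$ holds almost everywhere for $\dd t\,\pi_t(\dd x)$. Since $\Pb^y\ll\Pb$, Fubini's theorem lets us make this substitution in the time integral, which gives \eqref{eq:guided}. For the last assertion, use part (b) in place of part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}

Fix $t\in(0,T]$ and keep the notation of Section~\ref{sec:finite}. For $g\in\{1,\ell\}$ define
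\[
L_n^g(x,a)=\int g(f)\,e^{\langle a,P_nS(x,f)\rangle}\,\kappa_x^n(\dd f),\qquad
L^g(x,a)=\int g(f)\,e^{\langle a,S(x,f)\rangle}\,\kappa_x(\dd f).
\]

\begin{lemma}\label{lem:limit}
For $\pi_t$-almost every $x$, we have $L_n^g(x,a)\to L^g(x,a)\in(0,\infty)$ simultaneously for all $a\in\Hs$, and $L^g(x,\cdot)$ is Fr\'echet differentiable at $0$ with gradient $\int g(f)S(x,f)\,\kappa_x(\dd f)$.
\end{lemma}

\begin{proof}
The vector $S_t\coloneqq S(X_t,X_0)=-\alpha_tN_t$ is Gaussian and independent of $X_0$. By Fernique's theorem, $\Gamma_k=g(X_0)e^{k\|S_t\|}$ is integrable for every $k\in\mathbb N$. Note that $P_nS(x,f)$ depends on $x$ only through $P_nx$. So, at $x=X_t$,
\[
\int g\,e^{k\|P_nS\|}\,\dd\kappa_x^n\le\E[\Gamma_k\mid P_nX_t],\qquad
\int g\,e^{k\|S\|}\,\dd\kappa_x=\E[\Gamma_k\mid X_t].
\]
By martingale convergence, for almost every $x$ these integrals have a finite bound $M_k(x)$ that does not depend on $n$. For $\|a\|,\|b\|\le k$ we have
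\[
\big|e^{\langle a,v\rangle}-e^{\langle b,v\rangle}\big|\le\|a-b\|\,e^{(k+1)\|v\|}.
\]
Hence $L^g(x,\cdot)$ and all the $L_n^g(x,\cdot)$ are finite, positive and $M_{k+1}(x)$-Lipschitz on the ball of radius~$k$.

Let $a$ be a finite rational combination of the $e_i$. Then $P_na=a$ for large $n$, and martingale convergence gives
\[
L_n^g(X_t,a)=\E\big[g(X_0)e^{\langle a,S_t\rangle}\mid P_nX_t\big]\longrightarrow L^g(X_t,a)\qquad\text{almost surely}.
\]
These $a$ form a countable dense set. Outside one null set of $x$, the common Lipschitz bound therefore extends the convergence to every $a\in\Hs$.

Finally, $|e^{\langle a,v\rangle}-1-\langle a,v\rangle|\le\|a\|^2e^{\|v\|}$ for $\|a\|\le1$. Integrating gives the stated derivative, with remainder at most $M_1(x)\|a\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
(a) Set $h^y(t,x)=\lim_n\int\ell\,\dd\kappa_x^n$ wherever this limit exists in $(0,\infty)$, and $h^y(t,x)=1$ elsewhere. By \eqref{eq:kn}, this function is jointly measurable. For $x$ as in Lemma~\ref{lem:limit} and every $a\in\Hs$, the tilting identity \eqref{eq:tilt} gives
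\[
h^y(t,x+Ca)=\lim_{n\to\infty}\frac{L_n^\ell(x,a)}{L_n^1(x,a)}=\frac{L^\ell(x,a)}{L^1(x,a)} .
\]
At $a=0$ the right side is $\int\ell\,\dd\kappa_x$, so we have defined a version. Taking logarithms and differentiating at $a=0$,
\[
C\nabla\log h^y(t,x)=\frac{\int\ell\,S\,\dd\kappa_x}{\int\ell\,\dd\kappa_x}-\int S\,\dd\kappa_x .
\]
Since $\dd\Pb^y=\ell(X_0)\,\dd\Pb$ by \eqref{eq:bayes}, the law of $X_0$ given $X_t=x$ under $\Pb^y$ is proportional to $\ell\,\kappa_x$. By \eqref{eq:scores}, the two terms are thus $s^y(t,x)$ and $s(t,x)$. Inserting $S(x,f)=-\alpha_tx+\beta_tf$ gives the second line of \eqref{eq:decomp}.

(b) The coordinate $\langle N_t,e_i\rangle$ has a positive density on $\R$, and is independent of $X_0$ and the other coordinates of $N_t$. So translations along $e_i$ preserve $\pi_t$-null sets. For almost every $x$, the functions $\tilde h$ and $h^y(t,\cdot)$ therefore agree at $x$ and at all the points $x+Ce_i/k$ with $i,k\in\mathbb N$. Their logarithms have the same difference quotients along these sequences. Letting $k\to\infty$ and using (a) proves the claim.
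\end{proof}

\begin{remark}\label{rem:kernel}
If $C$ has a kernel, let $(e_i)$ be an eigenbasis of its orthogonal complement, and include $\ker C$ in the range of every $P_n$. In \eqref{eq:kn}, replace $\pi$ by the law of $X_0$ given the component of $X_t$ in $\ker C$. That component is unchanged by the shift $Ca$, so \eqref{eq:tilt} still holds. The noise and the scores have no component in $\ker C$, and the proofs above apply as written.
\end{remark}

\section{Details on Regularity}\label{app:reg}

\subsection{Proof of Proposition~\ref{prop:fail}}

By Theorem~\ref{thm:decomp}(b), it suffices to show that $s^y-s\notin C\Hs$ almost everywhere. In both examples $\Hs$ is infinite-dimensional, $\mathcal Y=\R$ and $\eta\sim\Nc(0,1)$, so that $\Phi(f,y)=\frac12G(f)^2-yG(f)$.

\paragraph{Setting~\ref{set:cm}}
The vector $v=\sum_ic_ie_i$ lies in $U$ because $\sum_ic_i<\infty$, and it does not lie in $C\Hs$. Take $\pi=\frac12(\delta_v+\delta_{-v})$, $G(f)=f_1$ and $y\ne0$, so that $\ell(v)\ne\ell(-v)$. By \eqref{eq:kn},
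\[
\frac{\kappa_x^n(\{v\})}{\kappa_x^n(\{-v\})}=\exp\Big(2\beta_t\sum_{i\le n}x_i\Big).
\]
Given $X_0$, the coordinates of $X_t$ are independent, with summable means and variances. So the series converges for $\pi_t$-almost every $x$, and by martingale convergence $\kappa_x$ gives positive mass to both atoms. Reweighting $\kappa_x$ by $\ell$ then moves its mean by a nonzero multiple of $v$. By \eqref{eq:decomp}, $s^y-s$ is a nonzero multiple of $v$.

\paragraph{Setting~\ref{set:gauss}}
Take $c_1=1$, $c_j=e^{-2j^3}$ for $j\ge2$, and $\pi=\Nc(0,C)$. Let $\varphi:\R\to[0,1]$ be smooth, nonzero and supported in $(0,1)$. Define
\[
G(f)=\sum_{j\ge2}\varphi(f_1-j)\tanh\big(f_j/\sqrt{c_j}\big).
\]
The sum is locally finite and has at most one nonzero term at each point. So $G$ is smooth with $|G|\le1$, and $\Phi(\cdot,y)$ is smooth and bounded. Let $y\ge2$. Then $\ell\cdot(y-G)\ge\delta$ for some $\delta>0$.

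The forward process is stationary, and $\kappa_x$ is the law of $V=e^{-t/2}x+N_t$. Hence $\tilde h(x)=\E\,\ell(V)$ is a version of $h^y(t,\cdot)$. For each $j\ge2$ the derivative $\partial_j\ell=\ell\cdot(y-G)\,\partial_jG$ is bounded, so we may differentiate under the expectation. As $V_1$ and $V_j$ are independent,
\[
\partial_j\tilde h(x)\ge\delta\,e^{-t/2}\,e^{j^3}\;\E\big[\varphi(V_1-j)\big]\;\E\big[\sech^2(V_j/\sqrt{c_j})\big].
\]
For fixed $t$ and $x$, the first expectation is at least $e^{-O(j^2)}$. The second has a positive lower bound, independent of $j$, whenever $|x_j|\le\sqrt{c_j}$. Under $\pi_t$ the $x_j/\sqrt{c_j}$ are independent standard normals, so almost surely this occurs for infinitely many $j$. Thus $\partial_j\log\tilde h(x)$ is unbounded in $j$. By Theorem~\ref{thm:decomp}(b), so is $c_j^{-1}\langle s^y-s,e_j\rangle$, and $s^y-s\notin C\Hs$. \qed

\subsection{Proof of Proposition~\ref{prop:more}}

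(a) Shifting $x$ by $C^{1/2}a$ in \eqref{eq:kn} gives \eqref{eq:tilt} with $Ca$ replaced by $C^{1/2}a$ and $S(x,f)$ replaced by $\beta_tC^{-1/2}f$. This vector has norm at most $\beta_tR$, so the variables $\Gamma_k$ are again integrable. The proofs of Lemma~\ref{lem:limit} and Theorem~\ref{thm:decomp}(a) now show that $a\mapsto\log h^y(t,x+C^{1/2}a)$ has Fr\'echet gradient $C^{-1/2}(s^y-s)$ at $0$. This is the claim, because $C^{1/2}$ is an isometry from $\Hs$ onto $U$.

(b) This is the Gaussian argument of \citet{sgt}, under hypotheses that justify the differentiation. Choose the $e_i$ so that also $C_\pi e_i=\lambda_ie_i$. For the prior $\Nc(0,C_\pi)$, conditioning each coordinate shows that $X_0$ given $X_t=x$ has law $\Nc(Kx,Q)$. Here $Q\le C_\pi$ does not depend on $x$, and $K$ is diagonal with entries
\[
\frac{e^{-t/2}\lambda_i}{e^{-t}\lambda_i+c_i/\alpha_t}\in[0,e^{t/2}].
\]
So $K$ is bounded. With $V\sim\Nc(0,Q)$, a version of $h^y(t,\cdot)$ for the prior $\pi$ is
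\[
x\longmapsto\frac{\E\big[(\ell e^{-\Psi})(Kx+V)\big]}{\E\big[e^{-\Psi(Kx+V)}\big]} .
\]
The functions $\ell e^{-\Psi}$ and $e^{-\Psi}$ are positive, bounded and continuously differentiable, with gradients of at most exponential growth. By Fernique's theorem and dominated convergence, numerator and denominator are Fr\'echet differentiable in $x$. \qed

\end{document}
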